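\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Mah}{\mathcal M}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf Entropy and Prediction\\ of Superposed Count Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the entropy rate of the sum of $M$ independent copies of any strictly stationary integer-valued series with finite variance and positive entropy. As $M\to\infty$ it equals $\frac12\log(2\pi eM\sigma^2)-\log\Delta+o(1)$. Here $\sigma^2$ is the linear prediction error of one copy, after its conditional mean given the remote past is removed, and $\Delta$ is a supremum of Mahler measures of integer polynomials. We also find the asymptotic error of the best nonlinear predictor and the asymptotic predictive distribution. For renewal processes with nonconstant nonlattice lifetimes of finite mean we show that $\Delta=1$. Their count series therefore have asymptotically optimal linear predictors, and a discretized Gaussian likelihood is asymptotically exact in relative entropy per observation. Both conclusions fail for some other binomial ARMA series.
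\end{abstract}

\noindent MSC primary 60G10, secondary 62M10, 94A17, 11R06

\section{Introduction}

Adding independent copies of a simple stationary sequence is a standard way to build count series with negative correlations or long memory. The method goes back to Blight (1989) and Cui and Lund (2009); see also Jia et al.\ (2021). Koshkin and Cui (2011) showed that nonlattice renewal processes with rational generating functions yield causal and invertible ARMA series. This describes second moments only, and leaves open whether the ARMA model gives the right forecasts or the right likelihood. Kong and Lund (2023) note that conditional expectations and likelihoods of superposed series appear intractable, and use linear prediction instead.

The central limit theorem does not settle the matter, because it controls a fixed number of observations while a forecast uses the whole past. In fact the answer it suggests can be wrong. We give a binomial ARMA superposition whose best predictor has, in the limit, less than half the mean square error of the ARMA predictor. Our main result, Theorem~\ref{T:main}, identifies the obstruction for all stationary integer-valued summands with finite variance and positive entropy, with no mixing or ergodicity assumption. The obstruction is always arithmetic: the series must be divisible, up to negligible entropy, by integer polynomials. Theorem~\ref{T:ren} shows that for renewal processes nothing is lost.

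For independent observations our entropy formula reduces to the lattice entropic central limit theorem of Takano (1987) and Gavalakis and Kontoyiannis (2021), with $\Delta$ the lattice span. The continuous version is due to Barron (1986), and conditional versions are studied by Ye et al.\ (2026). For stationary processes the closest result we know is that of Lindenstrauss, Meiri and Peres (1999) on convolutions of invariant measures on the circle, and we borrow their device of conditioning a finite block on a half-line. That nonlinear predictors can beat linear ones for non-minimum phase moving averages is classical (Shepp et al., 1980; Rosenblatt, 2000). So is the appearance of Mahler measures as entropies (Lind et al., 1990). Our passage from a transcendental point to nearby algebraic ones is inspired by Hochman (2014) and Breuillard and Varj\'u (2019), although we carry it out with the geometry of numbers.

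Section~\ref{s2} fixes notation and Section~\ref{s3} states the main theorem. In Section~\ref{s4} we prove an upper and a lower bound for the entropy, and in Section~\ref{s5} we show that they coincide. Section~\ref{s6} treats renewal processes and gives examples. We end with some conclusions.

\section{Superposed count processes}\label{s2}

Throughout, $X=(X_t)_{t\in\Z}$ is strictly stationary and integer-valued, with $EX_0^2<\infty$. Put $\F_t=\sigma(X_s:s\le t)$. We assume that the entropy rate $h(X)=H(X_0|\F_{-1})$ is positive, i.e.\ that $X_0$ is not a function of the past. Let $Y$ be the sum of $M$ independent copies of $X$, and let $\F^M_t$ be generated by all the copies up to time $t$. We write $B$ for the backward shift and encode blocks as polynomials and power series:
\[
P_n(z)=\sum_{j=0}^{n-1}X_jz^j,\qquad Q_n(z)=\sum_{j=0}^{n-1}Y_jz^j,\qquad W(z)=\sum_{j\ge0}X_jz^j.
\]
The mutual information $\delta_n=I(P_n;\F_{-1})=H(P_n)-nh(X)$ is $o(n)$. Since $I(Q_n;\F^M_{-1})\le M\delta_n$,
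\begin{equation}\label{e:sand}
nh(Y)-M\delta_n\le H(Q_n|\F^M_{-1})\le nh(Y).
\end{equation}

Suppose that an integer variable $\xi$ is determined modulo $k$ by a $\sigma$-field $\G$, and that $E\Var(\xi|\G)\le v$. Adding a uniform variable and using the maximum entropy property of the normal law gives
\begin{equation}\label{e:max}
H(\xi|\G)\le\tfrac12\log\big(2\pi e(v/k^2+1/12)\big).
\end{equation}
Also, an integer variable with small second moment has small entropy. Subtracting the rounded conditional mean, we see that
\begin{equation}\label{e:small}
H(\xi|\G)\to0\quad\text{uniformly as }v\to0.
\end{equation}

Let $\Pi_s=E[\,\cdot\,|\F_s]-E[\,\cdot\,|\F_{s-1}]$ and $G(z)=\sum_{j\ge0}(\Pi_0X_j)z^j$. This is a function in the Hardy space $H^2$ with values in $L^2$, and $G(0)\ne0$. The projections $\Pi_s$ are mutually orthogonal, so stationarity gives, for every complex polynomial $c$,
\begin{equation}\label{e:var}
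E\Var\big(c(B)X_{k-1}\,|\,\F_{-1}\big)=\|cG\bmod z^k\|^2,
\end{equation}
the squared norm of the first $k$ Taylor coefficients of $cG$. Letting $k\to\infty$ shows that $\tilde X_t=X_t-E[X_t|\F_{-\infty}]$ has spectral density $f(\zeta)=\|G(\zeta)\|^2$ with respect to normalized Lebesgue measure $m$ on the unit circle. By the Kolmogorov--Szeg\H o formula its linear prediction error is
\[
\sigma^2=\exp\int\log f\,dm.
\]
This is positive because $G$ is a nonzero $H^2$ function. When $\F_{-\infty}$ is trivial, $M\sigma^2$ is the usual linear prediction error of $Y$.

\section{Divisors of a count series}\label{s3}

We call $A\in\Z[z]$ a \emph{divisor} of $X$ if $A(0)\ne0$ and
\[
H(P_n\bmod A)=o(n),
\]
where the residue is taken in $\Z[z]/(A)$. Let $\beta(A)$ be the product of the moduli of the zeros of $A$ in the open unit disc, counted with multiplicity. The \emph{Mahler measure} of $A$ is $\Mah(A)=\exp\int\log|A|\,dm=|A(0)|/\beta(A)$. Define
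\[
a=\sup|A(0)|,\qquad b=\inf\beta(A),\qquad\Delta=\sup\Mah(A),
\]
with $A$ ranging over the divisors of $X$. The constant $1$ is a divisor. The least common multiple of two divisors is again one, since the two residues determine the residue modulo it. Hence $\Delta=a/b\ge1$.

The \emph{discrete Gaussian} law on a set of integers, with center $x$ and parameter $v$, has masses proportional to $\exp(-(y-x)^2/2v)$.

\begin{theorem}\label{T:main}
Let $X$ be strictly stationary and integer-valued, with finite variance and positive entropy. Then $\Delta<\infty$, and as $M\to\infty$
\begin{align}
h(Y)&=\tfrac12\log(2\pi eM\sigma^2)-\log\Delta+o(1),\label{e:main}\\
E\Var(Y_0|Y_{-1},Y_{-2},\dots)&=M\sigma^2b^2\,(1+o(1)).\label{e:pred}
\end{align}
Moreover, the past of $Y$ determines the coset of $a\Z$ containing $Y_0$. Consider the discrete Gaussian law on this coset with center $E[Y_0|Y_{-1},Y_{-2},\dots]$ and parameter $M\sigma^2b^2$. The expected relative entropy of the conditional law of $Y_0$ with respect to it tends to zero.
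\end{theorem}

\section{Entropy bounds}\label{s4}

We first show that every divisor lowers the entropy.

\begin{lemma}\label{L:zeros}
Let $\alpha_1,\dots,\alpha_k$ be nonzero points of the open unit disc. Let $U_T$ list the values of $P_T$ at these points, with successive derivatives at repeated points. For every $\varepsilon>0$ and all large $T$, there is a linear combination of $U_T$, finitely many $X_s$ with $s<0$, and an $\F_{-\infty}$-measurable variable which predicts $X_0$ with a centered error of variance at most $\sigma^2\prod|\alpha_j|^2+\varepsilon$.
\end{lemma}

\begin{proof}
Expand $\prod_j(z-\bar\alpha_j)/(1-\alpha_jz)=\sum_{i\ge0}c_iz^i$ and put $V_t=\sum_ic_i\tilde X_{t+i}$. The product is unimodular on the circle, so $V$ has spectral density $f$ and $\tilde X_0=\sum_i\bar c_iV_{-i}$. Thus $\tilde X_0$ is at distance $|c_0|\sigma=\sigma\prod|\alpha_j|$ from the span of the $V_t$ with $t<0$.

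By partial fractions, $(c_i)_{i\ge1}$ is a combination of the sequences $i^r\alpha_j^i$, with $r$ less than the multiplicity of $\alpha_j$. So each $V_t$ with $t<0$ lies in the closed span of the past of $\tilde X$ and the listed values of $\sum_{i\ge0}\tilde X_iz^i$. These values are $L^2$ limits of their truncations, and $X-\tilde X$ is $\F_{-\infty}$-measurable.
\end{proof}

\begin{lemma}\label{L:up}
For every divisor $A$ and every $M$,
\[
h(Y)\le\tfrac12\log\big(2\pi e(M\sigma^2/\Mah(A)^2+1/12)\big).
\]
\end{lemma}

\begin{proof}
We have $H(Q_n\bmod A)\le MH(P_n\bmod A)=o(n)$. By \eqref{e:sand} and the chain rule,
\[
nh(Y)\le o(n)+\sum_{t=0}^{n-1}H(Y_t\,|\,\F^M_{-1},Q_t,\ Q_n\bmod A).
\]
Since $z\nmid A$, the conditioning determines $Y_t+Y_{t+1}z+\dots+Y_{n-1}z^{n-1-t}$ modulo $A$. It therefore determines $Y_t$ modulo $A(0)$, and the values of this polynomial at the zeros of $A$, with multiplicity. Summing the predictors of Lemma~\ref{L:zeros} over the copies bounds the expected conditional variance by $M(\sigma^2\beta(A)^2+\varepsilon)$ when $n-t$ is large. Now apply \eqref{e:max}, and let $n\to\infty$ and $\varepsilon\to0$.
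\end{proof}

The lower bound starts from a conditional form of the local limit theorem.

\begin{lemma}\label{L:llt}
Let $\xi\in\Z^k$ be square integrable, and let $\xi'$ be a conditionally independent copy given $\G$. Suppose that the possible values of $\xi-\xi'$ generate a subgroup $\Lambda$ of finite index. Put $\Sigma=E\operatorname{Cov}(\xi|\G)$. For independent copies $(\xi_i,\G_i)$ of $(\xi,\G)$,
\[
H(\xi_1+\dots+\xi_M|\G_1,\dots,\G_M)\ge\tfrac12\log\det(2\pi eM\Sigma)-\log[\Z^k:\Lambda]-o(1).
\]
\end{lemma}

\begin{proof}
After a $\G$-measurable translation and a linear change of coordinates we may assume that $\Lambda=\Z^k$. Choose a finite generating set $\mathcal V$ of possible values of $\xi-\xi'$. The conditional characteristic functions $\chi_i$ satisfy
\[
|\chi_i(u)|^2\le\exp\Big(-\sum_{v\in\mathcal V}P(\xi_i-\xi_i'=v|\G_i)(1-\cos u\cdot v)\Big).
\]
By Hoeffding's inequality, $\prod_{i\le M}|\chi_i(u)|\le e^{-cM|u|^2}$ on $[-\pi,\pi]^k$, outside an event of exponentially small probability.

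By the strong law of large numbers, almost surely the averaged conditional covariances tend to $\Sigma$ and Lindeberg's condition holds. Let $p_M$ and $x_M$ be the conditional mass function and mean of the sum, and let $\gamma$ be the $N(0,\Sigma)$ density. Fourier inversion and dominated convergence give, almost surely,
\[
\sup_y\big|M^{k/2}p_M(y)-\gamma((y-x_M)/\sqrt M)\big|\to0.
\]
Consider $D_M=-\sum_yp_M(y)\log(M^{k/2}p_M(y))$. The terms with $|y-x_M|\le R\sqrt M$ form a convergent Riemann sum, and for large $R$ the other terms are eventually nonnegative. Thus $\liminf D_M\ge-\int\gamma\log\gamma$ almost surely. Outside the exceptional event $M^{k/2}p_M$ is bounded, so $D_M\ge-C$. On that event $D_M\ge-\frac k2\log M$. Fatou's lemma completes the proof.
\end{proof}

Let $\Lambda_k\subset\Z[z]/(z^k)$ and $\Sigma_k$ be the group and the matrix in Lemma~\ref{L:llt} for $\xi=P_k$ and $\G=\F_{-1}$. Reduction modulo $z^k$ maps $\Lambda_{k+1}$ onto $\Lambda_k$. Two possible continuations given $\F_0$, prefixed with $X_0$, are possible continuations given $\F_{-1}$, so $z\Lambda_k\subset\Lambda_{k+1}$. In particular each $\Lambda_k$ is an ideal. Define $a_k\ge0$ by
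\[
a_k\Z=\{x\in\Z:xz^{k-1}\in\Lambda_k\}.
\]
Then $a_1\neq0$, $a_{k+1}\mid a_k$, and $\Lambda_k$ has index $a_1\cdots a_k$. Let $a_\infty=\lim a_k$.

By \eqref{e:var} and Gram--Schmidt, $\det\Sigma_k=d_1\cdots d_k$, where
\[
d_k=\min_{c(0)=1}\|cG\bmod z^k\|^2.
\]
These positive numbers increase to a limit $d\le\|G\|^2$. Finally, let $G_j$ be the coordinates of $G$ in an orthonormal basis of $L^2$, and let $\Theta$ be their greatest common inner divisor. See Garnett (1981) for the facts on Hardy spaces used below.

\begin{lemma}\label{L:low}
We have
\[
\liminf_{M\to\infty}\big(h(Y)-\tfrac12\log(2\pi eM)\big)\ge\log\frac{\sqrt d}{a_\infty}\ge\log\frac{\sigma|\Theta(0)|}{a_\infty}.
\]
\end{lemma}

\begin{proof}
For the first inequality combine \eqref{e:sand} with Lemma~\ref{L:llt} for fixed $k$, and then let $k\to\infty$.

For the second, let $c_k$ attain $d_k$. Along a subsequence, $c_kG\bmod z^k$ converges weakly to some $\Psi\in H^2$ with $\|\Psi\|^2\le d$. Choose $j$ with $G_j(0)\ne0$. Then $c_k$ converges coefficientwise to $c=\Psi_j/G_j$, so $c(0)=1$ and $\Psi=cG$.

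Write $u=c\Theta$ as an outer function times a quotient of coprime inner functions. Since $uG_i/\Theta\in H^2$ for every $i$, the denominator divides every $G_i/\Theta$ and is therefore constant. Hence $\log|u(0)|\le\int\log|u|\,dm$. By Jensen's inequality $d\ge\int|u|^2f\,dm\ge|\Theta(0)|^2\sigma^2$.
\end{proof}

\section{Arithmetic factorization}\label{s5}

We must show that $\Theta$ and $a_\infty$ come from divisors. We first rule out a singular factor of $\Theta$. Such a factor would let us observe narrow frequency bands very accurately while learning almost nothing about $X$, and enough of these observations would make $X$ nearly predictable.

\begin{lemma}\label{L:sing}
$\Theta$ is a Blaschke product, possibly constant.
\end{lemma}

\begin{proof}
Suppose that $G=SG^\circ$ with $G^\circ\in H^2$ and $S$ inner, where
\[
\log|S(z)|=-\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\nu(\zeta)
\]
for a nonzero positive singular measure $\nu$.

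\emph{Step 1: arcs.} For large $n$ consider the maximal dyadic arcs $J$ with $\nu(J)\ge64n|J|^2$, where $|J|$ is arc length. Their lengths are $O(n^{-1/2})$, and maximality gives $\nu(J)<256n|J|^2$. At $\nu$-almost every point, $\nu(J)/|J|\to\infty$ as dyadic arcs shrink to it. So almost every point lies in one of our arcs, and for that arc $n|J|\to\infty$ as $n\to\infty$.

Keep a finite subfamily $\mathcal J_n$ that carries at least half of $\nu$, chosen so that $\min_{\mathcal J_n}n|J|\to\infty$. Let $E_n$ be its union. Then $n\sum|J|^2$ is bounded above and below by positive constants, and consequently $|E_n|\to0$.

\emph{Step 2: filters.} Let $J\in\mathcal J_n$ have center $\zeta$ and length $\ell$, and put $s=\lceil1/\ell\rceil\le n$. With $T_n$ the Chebyshev polynomial, define polynomials $\tau$ and $\kappa$ by
\[
\tau(\zeta e^{i\theta})=e^{in\theta/2}\,T_n\Big(\frac{\cos(\theta/2)}{\cos(\ell/2)}\Big),\qquad
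\kappa(z)=s^{-1/2}\sum_{j<s}(\bar\zeta z)^j.
\]
On the circle $|\tau|\le e^{n\ell}$. Also $|\tau|\le1$ for $\ell\le|\theta|\le\pi$, and $|\tau|\ge\frac12e^{n\ell/3}$ on $J$. The Fej\'er kernel $|\kappa|^2$ is at least $c/\ell$ on $J$. The number $f_J=\int|\kappa|^2f\,dm$ is at most $Cf^*$ at every point of $J$, where $f^*$ is the Hardy--Littlewood maximal function. The polynomial $\varphi_J=\tau\kappa$ has degree at most $2n$, and we claim that
\begin{equation}\label{e:filter}
\|\varphi_JG\bmod z^{3n}\|^2\le Cf_J.
\end{equation}

By duality it suffices to bound $\oint\tau Sz^{-3n}\psi\,dz$ by $C\sqrt{f_J}$, where $\psi$ is the bilinear pairing of $\kappa G^\circ$ with a vector polynomial of unit norm. Thus $\|\psi\|_{H^1}\le\sqrt{f_J}$. Replace the part of the circle inside $|z-\zeta|<3\ell$ by the arc of $|z-\zeta|=3\ell$ lying in the disc. On this arc, with $u=1-|z|^2$, the Poisson formula gives
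\[
\log|\tau|\le n\ell\cdot\frac{\ell}{\pi}\cdot\frac{u}{4\ell^2}\le nu,\qquad
\log|S|\le-\frac{\nu(J)u}{16\ell^2}\le-4nu,
\]
while $\log|z|^{-3n}\le3nu$. Hence $|\tau Sz^{-3n}|\le1$ on the whole new contour. Arc length on that contour is a Carleson measure with an absolute constant, which proves \eqref{e:filter}.

\emph{Step 3: observations.} Put $\omega_J=|J|/(1+f_J)$. At time $t$ observe the variables $\sqrt{\omega_J}\,\varphi_J(B)X_t$, $J\in\mathcal J_n$, each with independent standard complex Gaussian noise added. The observations at times $2n,\dots,3n-1$ depend on $X$ only through $P_{3n}$, so their mutual information with $\F_{-1}$ is at most $\delta_{3n}$. A Gaussian channel with input variance $v$ carries information at most $\log(1+v)\le v$. Apply this conditionally on $\F_{-1}$ and use \eqref{e:var} and \eqref{e:filter}. The mutual information of these observations with $X$ is then at most
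\[
\delta_{3n}+Cn\sum_J\omega_Jf_J\le\delta_{3n}+Cn|E_n|=o(n).
\]
Information is subadditive over observations that are conditionally independent given $X$. So the information per unit time over long intervals tends to zero as $n\to\infty$.

On the other hand, $\Phi_n=\sum_J\omega_J|\varphi_J|^2$ is at least $ce^{2n|J|/3}/(1+f^*)$ on $J$. Both $\log f$ and $\log(1+f^*)$ are integrable. By Step 1 there is therefore $c_0>0$ such that
\[
\int_{E_n}\log(1+f\Phi_n)\,dm\ge c_0\quad\text{for all large }n.
\]

\emph{Step 4: many scales.} Fix $k$. Choose $n_1<\dots<n_k$ so large that the combined observations $Z_t$, with independent noises, carry information at most $h(X)/3$ per unit time. Choose them also so far apart that $\int_{E_{n_j}}\log(1+f\Phi_{n_i})\,dm\le c_0/2k$ for $i<j$. Then $\Phi=\sum_j\Phi_{n_j}$ satisfies $\int\log(1+f\Phi)\,dm\ge kc_0/2$.

Remove the $\F_{-\infty}$-measurable part of the signal from $Z$, and estimate $\tilde X$ by the Wiener filter. The error process has spectral density $f/(1+f\Phi)$, and its past is determined by $\F_{-1}$ and $Z$. The Kolmogorov--Szeg\H o formula gives $E\Var(X_0|\F_{-1},Z)\le\sigma^2e^{-kc_0/2}$. By \eqref{e:small} and martingale convergence, for $k$ and then $R$ large,
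\[
H(X_0|\F_{-1},Z_{-R},\dots,Z_R)\le h(X)/3.
\]
The chain rule now gives
\[
Th(X)=H(P_T|\F_{-1})\le I(X;Z_{-R},\dots,Z_{T+R})+\tfrac13Th(X)\le\tfrac23Th(X)+o(T),
\]
a contradiction.
\end{proof}

We treat the zeros of $\Theta$ and the prime factors of $a_\infty$ together. Let $w$ belong to $\C$ or to the $p$-adic complex field $\C_p$, with $0<|w|<1$. Call $w$ \emph{predictable of order $q$} if $W(w),\dots,W^{(q-1)}(w)$ are $\F_{-1}$-measurable.

For $T>n$ let $\G=\sigma(\F_{-1},X_n,\dots,X_{T-1})$. By the chain rule,
\begin{equation}\label{e:cheap}
I(P_n;\G)\le\delta_n+\delta_{T-n}.
\end{equation}
Let $X'$ be a conditionally independent copy of $X$ given $\G$, and put $R=P_n-P_n'$. If $w$ is predictable of order $q$, then $R(z)+\sum_{j\ge T}(X_j-X_j')z^j$ vanishes to order $q$ at $w$. Hence
\begin{equation}\label{e:tiny}
E|R^{(i)}(w)|^2\le CT^{2i}|w|^{2T}\qquad(i<q).
\end{equation}
In the $p$-adic case we even have $|R(w)|\le|w|^T$ almost surely.

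\begin{lemma}\label{L:alg}
Let $w$ be predictable of order $q$ and algebraic over $\Q$, with primitive minimal polynomial $A\in\Z[z]$. Then $A^q$ is a divisor.
\end{lemma}

\begin{proof}
With probability $1-O(1/n)$ the coefficients of $R$ are at most $n$ in absolute value. Liouville's inequality then shows that each $R^{(i)}(w)$, $i<q$, is zero or has modulus at least $e^{-Cn}$. Take $T=Kn$ with $K$ a large constant. By \eqref{e:tiny}, $A^q\mid R$ with probability tending to one.

Let $\mathcal E$ be the event that $P_n\bmod A^q$ differs from its most likely value given $\G$. Then $P(\mathcal E)\le P(A^q\nmid R)\to0$. By \eqref{e:small} and uniform integrability of the $X_j^2$,
\[
H(P_n\bmod A^q|\G)\le\log2+\sum_{j<n}H(X_j1_{\mathcal E})=o(n).
\]
Now use \eqref{e:cheap}.
\end{proof}

To exclude transcendental points we need two facts about Euclidean lattices. A lattice is \emph{stable} if it has determinant $1$ and no sublattice has smaller determinant. The first fact is that a stable lattice of rank $r$ has covering radius at most $C\sqrt r$, with $C$ absolute. Regev and Stephens-Davidowitz (2017, Section 6) proved this with $C$ proportional to the slicing constant in dimension $r$, and Klartag and Lehec (2025) proved that the slicing constants are bounded.

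The second fact is the canonical filtration $0=\Gamma^0\subset\dots\subset\Gamma^l=\Gamma$ of a lattice (Grayson, 1984). Each quotient $\Gamma^i/\Gamma^{i-1}$, realized by orthogonal projection, is $\lambda_i$ times a stable lattice, and $\lambda_1<\dots<\lambda_l$. Given $\lambda$, let $\Gamma(\lambda)$ be the last $\Gamma^i$ with $\lambda_i\le\lambda$, or $0$ if there is none. Quotient lattices of $\Gamma(\lambda)$ of rank $r$ have determinant at most $\lambda^r$. Sublattices of $\Gamma/\Gamma(\lambda)$ of rank $r\ge1$ have determinant greater than $\lambda^r$. It follows that a homomorphism $\Gamma\to\Gamma'$ that does not increase norms maps $\Gamma(\lambda)$ into $\Gamma'(\lambda)$.

\begin{lemma}\label{L:lat}
If $\xi$ takes values in a translate of $\Gamma$, and $\Gamma/\Gamma(\lambda)$ has rank $r$, then
\[
H(\xi\bmod\Gamma(\lambda))\le Cr+\lambda^{-2}E|\xi-E\xi|^2,
\]
where $C$ is absolute.
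\end{lemma}

\begin{proof}
Let $\eta$ lie in a translate of a stable lattice of rank $s$, with $E|\eta-E\eta|^2=v$. Adding an independent uniform point of the Voronoi cell gives a vector with differential entropy $H(\eta)$ and total variance at most $v+C^2s$. Taking $C\ge1$, we get
\[
H(\eta)\le\tfrac s2\log\big(2\pi e(C^2+v/s)\big)\le C's+v.
\]
Reveal $\xi\bmod\Gamma^{i-1}$ given $\xi\bmod\Gamma^i$, for $i=l,l-1,\dots$ while $\lambda_i>\lambda$, and apply this bound after scaling by $\lambda_i^{-1}$. The steps involve mutually orthogonal projections of $\xi$, whose variances add up to at most $E|\xi-E\xi|^2$.
\end{proof}

\begin{lemma}\label{L:trans}
Every predictable point is algebraic over $\Q$.
\end{lemma}

\begin{proof}
Let $w$ be predictable. Constants $C$ in this proof depend only on $X$ and $w$. We choose $M$, then $K$, then $N$ large, and put $\lambda=\sqrt M$ and $T=KN$.

\emph{Step 1: a sublattice of almost full rank.} For $N\le n\le2N$ define a lattice $\Gamma_n$ of rank $n$ as follows, writing $\|R\|$ for the Euclidean norm of the coefficients.
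\begin{itemize}
\item If $w\in\C$, it consists of all integer polynomials of degree less than $n$, with squared norm $\|R\|^2+|w|^{-2T}|R(w)|^2$.
\item If $w\in\C_p$, it consists of those with $|R(w)|\le|w|^T$, with norm $\|R\|$.
\end{itemize}
Given $\G$, the polynomial $P_n$ lies in a translate of $\Gamma_n$. By \eqref{e:tiny} its expected conditional variance in this norm is at most $Cn$. Let $\Gamma_n(\lambda)$ have rank $s_n=n-r_n$, and let $\G^M$ be generated by the $M$ copies of $\G$.

Lemma~\ref{L:lat} gives $H(Q_n\bmod\Gamma_n(\lambda)|\G^M)\le Cn$. An element of a given coset of $\Gamma_n(\lambda)$ is determined by a fixed set of $s_n$ coefficients. By \eqref{e:max}, therefore,
\[
H(Q_n|\G^M)\le\tfrac12s_n\log M+Cn.
\]
But \eqref{e:cheap} and Lemma~\ref{L:low} give
\[
H(Q_n|\G^M)\ge nh(Y)-o(N)\ge\tfrac12n\log M-Cn.
\]
Thus $r_n\le Cn/\log M<N$. Applying Lemma~\ref{L:lat} to $P_n$ itself and using \eqref{e:cheap} again, we obtain
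\begin{equation}\label{e:res}
H(P_n\bmod\Gamma_n(\lambda))\le Cn/\log M.
\end{equation}

\emph{Step 2: a common factor.} Let $V_n$ be the rational span of $\Gamma_n(\lambda)$. Both the inclusion and multiplication by $z$ map $\Gamma_n$ to $\Gamma_{n+1}$ without increasing norms. Hence $V_n+zV_n\subset V_{n+1}$. As $V_n\ne0$, we have $\dim(V_n+zV_n)\ge s_n+1$. Strict inequality forces $r_{n+1}<r_n$, and this cannot happen $N$ times. Fix $n<2N$ with equality, and write $s=s_n$.

An $s$-dimensional space $V\subset\Q[z]$ with $\dim(V+zV)=s+1$ has a basis $A,zA,\dots,z^{s-1}A$. Indeed, for $s\ge2$ the space $V'=\{v\in V:zv\in V\}$ has dimension $s-1$ and satisfies $V'+zV'=V$, so induction applies. Take such an $A$ for $V_n$, primitive in $\Z[z]$. Then $\deg A\le r_n<N$.

\emph{Step 3: a zero near $w$.} By Gauss's lemma, $\Gamma_n(\lambda)$ is a sublattice, of some finite index $\iota$, of the integer span of $A,\dots,z^{s-1}A$. For the norm $\|\cdot\|$, the Gram--Schmidt lengths of this basis have the form $\|cA\|$ with $c$ monic, so they are at least $\Mah(A)\ge1$. Since $\det\Gamma_n(\lambda)\le\lambda^s$, we get $\iota\le\lambda^s$, $\Mah(A)\le\lambda$, and hence $\|A\|\le2^n\lambda$.

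In the complex case the norm of $\Gamma_n$ dominates $\|\cdot\|$ and stretches $A$ by at least $|w|^{-T}|A(w)|/\|A\|$. The determinant grows by at least this factor, which is therefore at most $\lambda^s$. In the $p$-adic case $\iota A\in\Gamma_n$, so $|A(w)|\le\iota|w|^T$. In both cases
\[
|A(w)|\le(4M|w|^K)^N.
\]
Over $\C$ we have $|A(w)|\ge\prod|w-\alpha|$, the product being over the zeros of $A$. Over $\C_p$, primitivity gives $|A(w)|=\prod_{|\alpha|\le1}|w-\alpha|$. So once $4M|w|^K<1$, some zero $\alpha$ satisfies $|\alpha-w|\le4M|w|^K$.

The residue in \eqref{e:res} determines $P_n(\alpha)$, and $H(P_t(\alpha))$ is subadditive in $t$. We conclude that for every $\varepsilon>0$ there is an algebraic $\alpha$ with
\[
|\alpha-w|<\varepsilon,\qquad\lim_{t\to\infty}H(P_t(\alpha))/t<\varepsilon.
\]

\emph{Step 4: many zeros.} Suppose that $w$ is transcendental, so that these $\alpha$ differ from $w$. Fix $\rho\in(|w|,1)$. For any $k$ we find distinct $\alpha_1,\dots,\alpha_k$ with $0<|\alpha_j|\le\rho$, such that $U_t=(P_t(\alpha_j))_{j\le k}$ has entropy at most $th(X)/2$ for large $t$. By the chain rule and stationarity,
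\[
th(X)\le H(U_t)+\sum_{i=0}^{t-1}H(X_i|\F_{i-1},U_t)=H(U_t)+\sum_{i=1}^{t}H(X_0|\F_{-1},U_i).
\]
Hence $\limsup_iH(X_0|\F_{-1},U_i)\ge h(X)/2$.

In the complex case this contradicts Lemma~\ref{L:zeros} and \eqref{e:small} for large $k$. In the $p$-adic case, an integer polynomial vanishing at all the $\alpha_j$ has constant term of $p$-adic modulus at most $\rho^k$. So $U_i$ determines $X_0$ modulo $p^e$, where $e\to\infty$ with $k$. Since $H(X_0|X_0\bmod p^e)\to0$, we again have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $w$ be a zero of $\Theta$ of order $q$. It is nonzero because $G(0)\ne0$. For $s\ge0$, the function $\Pi_sW(z)$ is $z^s$ times a time shift of $G(z)$, so it vanishes to order $q$ at $w$. Thus $w$ is predictable of order $q$. By Lemmas~\ref{L:alg} and~\ref{L:trans}, some divisor vanishes to order $q$ at $w$. Taking least common multiples and using Lemma~\ref{L:sing}, we obtain $b\le|\Theta(0)|$.

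Next let $p$ be a prime factor of $a_\infty$, and consider the ideal
\[
\mathcal I=\{D\in\Z_p[[z]]:D\bmod z^k\in\Lambda_k\otimes\Z_p\text{ for all }k\}.
\]
If $W'$ is a conditionally independent copy of $W$ given $\F_{-1}$, then $W-W'\in\mathcal I$ almost surely. The ring $\Z_p[[z]]$ is a two-dimensional Noetherian local unique factorization domain. Let $g$ be the greatest common divisor of $\mathcal I$. By Weierstrass preparation we may take $g=p^eg_1$, where $g_1$ is a monic polynomial with all zeros in $|z|<1$. Also $g(0)\ne0$, since $X_0\ne X_0'$ with positive probability.

The ideal $g^{-1}\mathcal I$ lies in no prime of height one, so it contains some power $z^s$. From $z^sg\in\mathcal I$ we see that $a_{s+1}$, and hence $a_\infty$, divides $g(0)$ in $\Z_p$.

Since $g$ divides $W-W'$, the series $W\bmod p^e$ is $\F_{-1}$-measurable. Thus $H(P_n\bmod p^e)\le\delta_n$, and $p^e$ is a divisor. For the same reason the zeros of $g_1$ are predictable, with their multiplicities. By Lemmas~\ref{L:alg} and~\ref{L:trans}, some divisor of $X$ is a multiple of $g$ in $\Z_p[z]$. Taking the least common multiple over $p$ gives a divisor $A$ with $a_\infty\mid A(0)$. Thus $a\ge a_\infty$.

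By Lemmas~\ref{L:up} and~\ref{L:low}, every limit point $x$ of $h(Y)-\frac12\log(2\pi eM)$ satisfies
\[
\log\frac{\sigma b}{a}\ge x\ge\log\frac{\sqrt d}{a_\infty}\ge\log\frac{\sigma|\Theta(0)|}{a_\infty}\ge\log\frac{\sigma b}{a}.
\]
This proves that $\Delta<\infty$ and that \eqref{e:main} holds. It also shows that $a=a_\infty$ and $d=\sigma^2b^2$.

It remains to describe the predictive law. Let $\mathcal Y=\sigma(Y_t:t<0)$, $\mathcal T_k=\mathcal Y\vee\F^M_{-k}$ and $\mathcal T=\bigcap_k\mathcal T_k$. The numbers $H(Y_0|\mathcal T_k)$ increase, and by \eqref{e:sand} their averages tend to $h(Y)$. So $H(Y_0|\mathcal T)=H(Y_0|\mathcal Y)$, and the conditional laws of $Y_0$ given $\mathcal T$ and given $\mathcal Y$ coincide.

By the definitions of $a_k$ and $d_k$, the field $\mathcal T_k$ determines $Y_0$ modulo $a_k$, and $E\Var(Y_0|\mathcal T_k)\le Md_k$. By reverse martingale convergence, $\mathcal Y$ determines $Y_0$ modulo $a$, and $v_M=E\Var(Y_0|\mathcal Y)\le Md$.

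The discrete Gaussian law in the theorem has normalizing constant $(1+o(1))\sqrt{2\pi Md}/a$, uniformly in its center. The expected relative entropy is therefore
\[
-h(Y)+\log\frac{\sqrt{2\pi Md}}a+\frac{v_M}{2Md}+o(1)=\frac12\Big(\frac{v_M}{Md}-1\Big)+o(1).
\]
It is nonnegative and $v_M\le Md$. Hence it tends to zero and $v_M/Md\to1$.
\end{proof}

\section{Binomial series from renewal processes}\label{s6}

Let $X_t$ indicate the renewals of a stationary renewal process, so that $Y$ has binomial marginals. Let the lifetime $L\in\{1,2,\dots\}$ have mean $\mu$ and generating function $F$. Write $S_n$ and $S_n'$ for independent sums of $n$ lifetimes.

Let $\mathbf P_n$ be the law of $(Y_0,\dots,Y_{n-1})$. We compare it with the discretized Gaussian likelihood $\mathbf Q_n$. Under $\mathbf Q_n$, each $Y_t$ given $Y_0,\dots,Y_{t-1}$ is discrete Gaussian on $\Z$, centered at the best linear predictor, with the mean square error of that predictor as parameter.

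\begin{theorem}\label{T:ren}
Let $L$ be nonconstant and nonlattice, with finite mean. Then $a=b=\Delta=1$ and
\[
\sigma^2=\frac1\mu\exp\Big(-\sum_{n\ge1}\frac{P(S_n=S_n')}n\Big).
\]
Let $\hat Y_0$ be the best linear predictor of $Y_0$ from the whole past, and let $D$ denote relative entropy. As $M\to\infty$,
\[
\frac1M E\big(E[Y_0|Y_{-1},Y_{-2},\dots]-\hat Y_0\big)^2\to0,\qquad
\sup_{n\ge1}\frac1nD(\mathbf P_n\|\mathbf Q_n)\to0.
\]
\end{theorem}

\begin{proof}
The entropy of $X$ is positive because $L$ is nonconstant. The age process is an aperiodic positive recurrent Markov chain, so $\F_{-\infty}$ is trivial. Since $X$ is binary, $a=a_\infty=a_1=1$.

Suppose that $\Theta(w)=0$, so that $w$ is predictable. After a renewal at time $-1$ the future is independent of the past. Hence $\sum_{n\ge0}w^{S_n}$ is almost surely a constant $u$. Then $u=1+w^Lu$, so $w^L$ is constant. This is impossible for $0<|w|<1$. By Lemma~\ref{L:sing}, $\Theta$ is constant, and $b=|\Theta(0)|=1$.

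Blight's formula reads $f=\mu^{-1}(1-|F|^2)/|1-F|^2$ almost everywhere on the circle. The function $1-F$ has positive real part in the disc, so it is outer and $\int\log|1-F|\,dm=0$. Expanding $\log(1-|F|^2)$ and using $\int|F|^{2n}dm=P(S_n=S_n')$ gives the formula for $\sigma^2$.

The first limit follows from \eqref{e:pred} by orthogonality. For the second, let $M\sigma_t^2$ be the linear prediction error from $t$ observations, so that $\sigma_t\downarrow\sigma$. Uniformly in $n$,
\[
\frac1nD(\mathbf P_n\|\mathbf Q_n)=\frac1{2n}\sum_{t<n}\log(2\pi eM\sigma_t^2)-\frac1nH(Q_n)+o(1).
\]
For fixed $n$ this tends to zero by Lemma~\ref{L:llt} with $\G$ trivial, since $\Lambda\supset\Lambda_n=\Z^n$. By \eqref{e:main} and $H(Q_n)\ge nh(Y)$, it is also at most $n^{-1}\sum_{t<n}\log(\sigma_t/\sigma)+o(1)$. This bound is uniformly small for large $n$ and $M$.
\end{proof}

For rational $F$, the predictor $\hat Y_0$ is that of the ARMA model of Koshkin and Cui (2011). The theorem also covers long memory lifetimes.

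Theorem 2 of Koshkin and Cui states that $Y$ is second-order Markov when the hazard rates $r_k$ are constant after lag $2$. This would give an exact likelihood, but it is false in general. Take $M=2$ and $r_1,r_2,r_3\in(0,1)$ with $r_2\ne r_3$. Given $Y_{t-1}=Y_{t-2}=1$ and $Y_{t-3}$, the probability that $Y_t=2$ is $r_1(xr_3+(1-x)r_2)$, where $x$ is the conditional probability that the same copy renewed at $t-2$ and $t-1$. Its odds are $r_1(1-r)/((1-r_1)r)$, with $r=r_2$ if $Y_{t-3}=2$ and $r=r_3$ if $Y_{t-3}=0$. So the forecast depends on $Y_{t-3}$.

Finally, every Mahler measure occurs in Theorem~\ref{T:main}. Let $\xi$ be a renewal sequence as in Theorem~\ref{T:ren}, and put $X=A(B)\xi$ with $A\in\Z[z]$ and $A(0)\ne0$. Blocks of the two superpositions determine each other once $\deg A$ initial values are supplied, so their entropy rates agree. The filter multiplies $\sigma$ by $\Mah(A)$. Hence $\Delta=\Mah(A)$.

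For example, take $A=1+z+z^3$ and lifetimes equal to $3$ plus a nondegenerate geometric variable on $\{1,2,\dots\}$. Then $X$ is binary, and $Y$ is a causal and invertible ARMA series with binomial marginals. Here $a=1$ and $\Delta=1.4655\ldots$. By \eqref{e:pred}, the best predictor has asymptotically about $47\%$ of the mean square error of the ARMA predictor.

\section{Conclusions}

For stationary integer-valued summands with finite variance and positive entropy, we found the asymptotic entropy rate and predictive law of the superposition. Gaussian theory applied to $\tilde X$ gives the right entropy exactly when every divisor has Mahler measure one. It gives the right prediction error exactly when no divisor has a zero in the open unit disc. Renewal count series with nonconstant nonlattice lifetimes of finite mean meet both conditions.

Every $\Delta$ is a supremum of Mahler measures, and every Mahler measure is some $\Delta$. So the nonzero entropy defects $\log\Delta$ are bounded away from zero if and only if Lehmer's conjecture holds, i.e.\ Mahler measures of integer polynomials do not accumulate at $1$. We have not obtained rates of convergence in $M$. Nor have we shown that Gaussian estimators of the lifetime parameters are asymptotically efficient, which Theorem~\ref{T:ren} suggests.

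\section*{References}
\small
\begin{description}\itemsep0pt
\item Barron, A.R. (1986). Entropy and the central limit theorem. \emph{Ann. Probab.} 14.
\item Blight, P.A. (1989). Time series formed from the superposition of discrete renewal processes. \emph{J. Appl. Probab.} 26.
\item Breuillard, E., Varj\'u, P.P. (2019). On the dimension of Bernoulli convolutions. \emph{Ann. Probab.} 47.
\item Cui, Y., Lund, R. (2009). A new look at time series of counts. \emph{Biometrika} 96.
\item Garnett, J.B. (1981). \emph{Bounded Analytic Functions}. Academic Press.
\item Gavalakis, L., Kontoyiannis, I. (2021). Entropy and the discrete central limit theorem. arXiv:2106.00514.
\item Grayson, D.R. (1984). Reduction theory using semistability. \emph{Comment. Math. Helv.} 59.
\item Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.} 180.
\item Jia, Y., Lund, R., Livsey, J. (2021). Superpositioned stationary count time series. \emph{Probab. Engrg. Inform. Sci.} 35.
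\item Klartag, B., Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35.
\item Kong, J., Lund, R. (2023). Poisson count time series. arXiv:2310.10798.
\item Koshkin, S., Cui, Y. (2011). Binomial ARMA count series from renewal processes. arXiv:1112.4554.
\item Lind, D., Schmidt, K., Ward, T. (1990). Mahler measure and entropy for commuting automorphisms of compact groups. \emph{Invent. Math.} 101.
\item Lindenstrauss, E., Meiri, D., Peres, Y. (1999). Entropy of convolutions on the circle. \emph{Ann. of Math.} 149.
\item Regev, O., Stephens-Davidowitz, N. (2017). A reverse Minkowski theorem. \emph{Proc. STOC}; full version arXiv:1611.05979 and \emph{Ann. of Math.} 199 (2024).
\item Rosenblatt, M. (2000). \emph{Gaussian and Non-Gaussian Linear Time Series and Random Fields}. Springer.
\item Shepp, L.A., Slepian, D., Wyner, A.D. (1980). On prediction of moving-average processes. \emph{Bell System Tech. J.} 59.
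\item Takano, S. (1987). Convergence of entropy in the central limit theorem. \emph{Yokohama Math. J.} 35.
\item Ye, T., Yao, L.-Q., Yuan, S., Wang, G. (2026). A finite-entropy criterion for the entropic conditional central limit theorem. arXiv:2608.30579.
\end{description}

\end{document}
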